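# Rough Gaussian priors and the semiparametric Bernstein–von Mises theorem for a translation parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** We study what a Gaussian prior that is too rough does to the posterior of a translation parameter. The models are the estimation of a center of symmetry and the alignment of two curves in white noise. The prior on the signal has regularity $\alpha>0$, and the only smoothness required of the true signal is finite Fisher information. The Bernstein–von Mises theorem holds if and only if $\alpha>1$. For $3/4<\alpha\le1$ the posterior is asymptotically normal with the efficient variance but the wrong center. At $\alpha=3/4$ it is asymptotically normal with a random precision of order $n\sqrt{\log n}$, whose limit law is Maxwell's. For $\alpha<3/4$ it is not asymptotically normal, and its spread has exact order $n^{-2/(4\alpha+1)}$, below the parametric rate. The limit law of the posterior median is found in every case.

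**Keywords** Bayesian semiparametrics, Bernstein–von Mises theorem, Gaussian process priors, undersmoothing, center of symmetry, curve alignment

**Mathematics Subject Classification** 62G20 · 62F15 · 60G15

The Bernstein–von Mises (BVM) theorem is what allows a credible interval to be read as an efficient confidence interval. In a semiparametric model its validity depends on the prior on the nuisance function, see [2, 4, 6]. A familiar danger is a prior that is too smooth and creates a bias. The usual precaution is to undersmooth, which in linear problems tends to make credible sets conservative [13].

For the center of a symmetric signal of Sobolev regularity $\beta$ and a Gaussian series prior of regularity $\alpha$, Castillo [4, Theorem 3] proves the BVM theorem in part of the region $\alpha>1+\sqrt3/2$, $\beta>3/2$. He recommends taking $\alpha$ as small as the theory permits. This leaves open what the posterior does when $\alpha$ is smaller, for instance for a Brownian prior, where $\alpha=1/2$.

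We answer this question for every $\alpha>0$, in that model and in a companion model with loss of information. Undersmoothing turns out not to be conservative. Below $\alpha=1$ the coverage of credible intervals tends to zero. Below $\alpha=3/4$, the rougher the prior, the shorter the intervals, and they are shorter than they would be if the signal were known. A Brownian prior gives intervals of length $n^{-2/3}$ at distance $n^{-3/8}(\log n)^{-1/4}$ from the truth.

The main tool is an exact representation of the pure noise part of the marginal log-likelihood as a conditionally Gaussian stationary process. The problem then becomes one of describing such a process near its maximum, one dyadic scale at a time.

Section 1 states and discusses the results. Section 2 studies the marginal likelihood, Section 3 contains the proofs of the theorems, and Section 4 states the facts on Gaussian processes that we use.

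We write $\lesssim$ and $\asymp$ for bounds up to constants free of $n$, and $c,C$ for such constants. The notation $A_n\asymp_P a_n$ means that $A_n/a_n$ and its inverse are bounded in probability. The norm of a standard normal vector in $\mathbb R^d$ is denoted by $\chi_d$, and convergence in law by $\rightsquigarrow$.

## 1 Statement

### 1.1 Models and priors

Let $f(x)=\sqrt2\sum_{k\ge1}\mathrm{Re}(f_ke^{2\pi ikx})$. We consider two models on $[-1/2,1/2]$, indexed by $d\in\{1,2\}$ and driven by independent Brownian motions.

*Center of symmetry* ($d=1$). The $f_k$ are real and one observes
$$dY(x)=f(x-\theta)\,dx+n^{-1/2}dW(x).$$

*Alignment* ($d=2$). The $f_k$ lie in $\mathbb C=\mathbb R^2$ and one observes $Y=(Y_1,Y_2)$, where
$$dY_1(x)=f(x)\,dx+n^{-1/2}dW_1(x),\qquad dY_2(x)=f(x-\theta)\,dx+n^{-1/2}dW_2(x).$$

The first is model (9) of [4]. The second is the white noise version of its model (11)–(12). In both, $\theta\in\Theta=[-\tau_0,\tau_0]$ with $\tau_0<d/4$.

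**Regularity (R).** The true $\theta_0$ is interior to $\Theta$. The true signal satisfies $f_{0,1}\neq0$ and $\sum_k k^2|f_{0,k}|^2<\infty$.

**Prior (P).** The parameter $\theta$ has a density $\lambda$ that is positive and continuous at $\theta_0$. Independently of $\theta$, the $f_k$ are independent $N(0,\tau^2k^{-1-2\alpha}\mathrm{Id})$ in $\mathbb R^d$, with $\alpha,\tau>0$ fixed.

Both conditions are assumed throughout. The prior (10) of [4] is the case $d=1$, $\tau^2=1/2$. For $d=2$, $\alpha=1/2$, $\tau=1/(2\pi)$, the prior is a Brownian bridge minus its average.

The efficient information is $I=\|f_0'\|_2^2/d$. Define $\Delta\sim N(0,1/I)$ through the efficient score:
$$I\Delta=-\int f_0'(\cdot-\theta_0)\,dW\quad(d=1),\qquad 2I\Delta=\int f_0'\,dW_1-\int f_0'(\cdot-\theta_0)\,dW_2\quad(d=2).$$
Let $\Pi_n$ be the marginal posterior of $\theta$ and $\hat\theta_n$ its median. The BVM theorem is the statement that $\|\Pi_n-N(\theta_0+\Delta/\sqrt n,\,1/(nI))\|_{TV}\to0$ in probability. Finally, set
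$$K=(d\tau^2n)^{1/(2\alpha+1)},\qquad w(x)=\frac1{1+x^{2\alpha+1}},\qquad m_p=\int_0^\infty x^pw(x)^2dx .$$

### 1.2 The case $\alpha>3/4$

**Theorem 1** *If $\alpha>3/4$, then $\|\Pi_n-N(\hat\theta_n,1/(nI))\|_{TV}\to0$ in probability. Moreover:*

1. *if $\alpha>1$, then $\sqrt n(\hat\theta_n-\theta_0)=\Delta+o_P(1)$;*
2. *if $\alpha=1$, then $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N\big(0,\ I^{-1}+4\pi^2\tau^2/(3I^2)\big)$;*
3. *if $3/4<\alpha<1$, then $nK^{-3/2}(\hat\theta_n-\theta_0)\rightsquigarrow N\big(0,\ 4\pi^2m_2/(dI^2)\big)$.*

Thus the BVM theorem holds on the whole quadrant $\alpha>1$, $\beta\ge1$, with no relation needed between $\alpha$ and $\beta$.

### 1.3 The critical case

Let $G$ be the centered stationary Gaussian process with covariance function $x\mapsto\frac d4\int_0^\infty w(\omega)^2\cos(\omega x)\,d\omega$.

**Theorem 2** *If $\alpha=3/4$, there are random variables $\rho_n\rightsquigarrow\chi_3$ such that, in probability,*
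$$\|\Pi_n-N(\hat\theta_n,1/P_n)\|_{TV}\to0,\qquad P_n=8\pi^2\tau^2\,n\,\sqrt{\frac{\log n}{10d}}\ \rho_n .$$
*Moreover,*
$$\frac{4\pi K}{d}(\hat\theta_n-\theta_0)\rightsquigarrow\operatorname*{argmax}_{x\in\mathbb R}\Big\{G(x)-\frac{dI}{32\pi^2\tau^2}x^2\Big\}.$$

The limit law of the posterior precision does not depend on the signal.

### 1.4 The case $\alpha<3/4$

Let $\mathcal I_n$ be the equal-tailed credible interval of an arbitrary fixed level in $(0,1)$.

**Theorem 3** *Let $0<\alpha<3/4$. Then:*

1. *the length of $\mathcal I_n$ is $\asymp_P n^{-2/(4\alpha+1)}$;*
2. *$\inf_{m,v}\|\Pi_n-N(m,v)\|_{TV}\asymp_P1$;*
3. *$(\hat\theta_n-\theta_0)/r_n\rightsquigarrow N(0,1)$, where*
$$r_n^2=\frac1{nI}\Big(\frac{d\,m_0K}{(6-8\alpha)\log K}\Big)^{1/2}.$$

### 1.5 Consequences for credible intervals

Write the level of $\mathcal I_n$ as $2\Phi(z)-1$, with $\Phi$ the standard normal distribution function. The maximizer in Theorem 2 is almost surely nonzero, because $G$ is $C^1$ and $G'(0)\ne0$. The theorems therefore give the following orders and limits.

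| Prior | Error of $\hat\theta_n$ | Length of $\mathcal I_n$ | Limiting coverage |
|---|---|---|---|
| $\alpha>1$ | $n^{-1/2}$ | $n^{-1/2}$ | nominal |
| $\alpha=1$ | $n^{-1/2}$ | $n^{-1/2}$ | $2\Phi\big(z/\sqrt{1+4\pi^2\tau^2/(3I)}\big)-1$ |
| $3/4<\alpha<1$ | $n^{-(4\alpha-1)/(4\alpha+2)}$ | $n^{-1/2}$ | $0$ |
| $\alpha=3/4$ | $n^{-2/5}$ | $n^{-1/2}(\log n)^{-1/4}$ | $0$ |
| $\alpha<3/4$ | $n^{-(4\alpha+1)/(8\alpha+4)}(\log n)^{-1/4}$ | $n^{-2/(4\alpha+1)}$ | $0$ |

In particular, at every signal satisfying **(R)**, however smooth, *the BVM theorem holds if and only if $\alpha>1$, and the posterior is asymptotically normal if and only if $\alpha\ge3/4$.*

### 1.6 Discussion and perspectives

*Origin of the thresholds.* The marginal log-likelihood contains a pure noise term of size $\sqrt K$ that varies on the scale $1/K$. Its slope $K^{3/2}$ overtakes the score $\sqrt n$ at $\alpha=1$. Its curvature $K^{5/2}$ overtakes the information $n$ at $\alpha=3/4$.

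*Comparison with earlier work.* Recent BVM theorems in related models give sufficient conditions. Magra and van der Vaart [15] treat semi-blind deconvolution with rescaled Gaussian priors, and Serra [20] treats frequency estimation for $\beta>3/2$. Failures of the theorem are known in the alignment model [5] and for functionals such as the squared norm [6]. These come from a bias, whereas all the limit laws of the error above are symmetric.

The marginal log-likelihood for $d=1$ is the penalized criterion of Dalalyan, Golubev and Tsybakov [9]. The first threshold can be anticipated from their second-order expansion of the risk, which contains a term of relative order $K^3/n$. We know of no earlier description of the regimes in Theorems 2 and 3.

*Origin of the methods.* The normal law for the maximizer of a stationary potential under a wide parabola is known from Burgers turbulence [11, 16]. We prove the triangular-array version needed here. Studying near-maximizers by perturbing with an independent copy is a known device [7]; see also [18]. The comparison with a walk conditioned to stay positive is modelled on work on log-correlated fields, such as [3].

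*Future work.* For $\alpha<3/4$ we obtain the exact scale of the posterior but not its limiting shape. The natural candidate involves a self-similar Gaussian process of index $2\alpha+1/2$ seen from its maximum. For rough fractional Brownian motion such an object is constructed in [17]. Discrete designs and data-driven choices of $\alpha$ are also not treated here.

## 2 The marginal likelihood

### 2.1 An exact representation

Set
$$\kappa=4\pi/d,\quad t=\kappa(\theta-\theta_0),\quad w_k=w(k/K),\quad b_k=d|f_{0,k}|^2/4,\quad J=\sum_k k^2b_k=I/\kappa^2 .$$

**Lemma 1** *The density of $\Pi_n$ is proportional to $\lambda(\theta)e^{L(t)}$. On a possibly enlarged probability space, $L=D+U+Q$ with*
$$D(t)=n\sum_k w_kb_k\cos kt,\qquad U(t)=\sqrt n\sum_k w_k\sqrt{b_k}\,(\xi_k'\cos kt+\eta_k'\sin kt),$$
$$Q(t)=\frac12\sum_k w_kg_k(\xi_k\cos kt+\eta_k\sin kt).$$
*The vectors $(\xi'_k,\eta'_k,g_k,\xi_k,\eta_k)$ are i.i.d. in $k$. Each of the pairs $(\xi'_k,\eta'_k)$ and $(\xi_k,\eta_k)$ is standard normal, and $g_k\sim\chi_d$ is independent of $(\xi_k,\eta_k)$. Moreover $\Delta=(\kappa/I)\sum_k k\sqrt{b_k}\,\eta'_k$.*

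*Proof* For $d=1$, let $z_k=\sqrt{2n}\int e^{-2\pi ik(x-\theta_0)}dY(x)$. Then $z_k=\sqrt nf_ke^{-ikt/2}+\zeta_k$, with $\zeta_k$ independent and standard normal in $\mathbb R^2$. Integrating out $f_k$ gives, up to terms free of $t$, the log-likelihood $\frac12w_k\{\mathrm{Re}(z_ke^{ikt/2})\}^2$, or equivalently $\frac14w_k\mathrm{Re}(z_k^2e^{ikt})$.

For $d=2$, the Fourier coefficients are $y_k=\sqrt nf_k+\zeta_{1,k}$ and $z_k=\sqrt nf_ke^{-ikt}+\zeta_{2,k}$. One obtains $\frac14w_k|y_k+z_ke^{ikt}|^2$, or equivalently $\frac12w_k\mathrm{Re}(\bar y_kz_ke^{ikt})$.

Expand these expressions under $(\theta_0,f_0)$. The terms of degree 0 and 1 in the noise give $D$ and $U$, and Parseval's identity gives the formula for $\Delta$. The term of degree 2 is $\frac12w_k\mathrm{Re}(\epsilon_ke^{ikt})$, where $\epsilon_k$ is $\zeta_k^2/2$ or $\bar\zeta_{1,k}\zeta_{2,k}$. In both cases $\epsilon_k$ is rotation invariant, and its real part is distributed as $\chi_d$ times an independent standard normal. For $d=1$ this follows from $(x^2-y^2)/2=\frac{x+y}{\sqrt2}\cdot\frac{x-y}{\sqrt2}$. Hence $\epsilon_k$ has the law of $g_k(\xi_k-i\eta_k)$. □

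Since $b_1>0$ and $2\kappa\tau_0<2\pi$, for $|t|\le\max(\pi,2\kappa\tau_0)$ we have
$$cnt^2\le D(0)-D(t)\le nJt^2/2,\qquad |D''(t)|\le nJ.\tag{1}$$
By dominated convergence, $D''(t)/n\to-J$ as $(t,1/n)\to0$.

Let $\mu$ be the probability on $[-\pi,\pi]$ with density proportional to $e^L$.

**Lemma 2** *In probability, the maximizers of $L$ on $[-\pi,\pi]$ tend to $0$, the measure $\mu$ concentrates at $0$, and the total variation distance between $\mu$ and the posterior of $t$ tends to $0$.*

*Proof* We have $\sum\sqrt{b_k}<\infty$ and $\sum w_k\lesssim K=o(n)$, so $\|U+Q\|_\infty=o_P(n)$. By (1), every fixed neighborhood of $0$ contains the maximizers with probability tending to one, and has mass $1-o_P(1)$ under both measures. The continuity and positivity of $\lambda$ at $\theta_0$ finish the proof. □

We work with $\mu$ from now on. Adding to $L$ a function of uniform norm $o_P(1)$ does not affect Lemma 2.

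### 2.2 Dyadic bands

Set
$$H=2\alpha+\tfrac12,\qquad N_j=2^jK,\qquad s_j=\sqrt K\,2^{-jH}\asymp nN_j^{-H}.$$
Band $0$ consists of the frequencies $k\le N_0$, and band $j\ge1$ of those with $N_{j-1}<k\le N_j$. We write $\sum_{(j)}$ for a sum over band $j$, and $U_j,Q_j$ for the corresponding parts of $U,Q$. On band $j$ we have $w_k^2\asymp s_j^2/N_j$.

**Lemma 3** *With probability tending to one, $g=(g_k)$ satisfies*
$$\sup_t\Big|\sum\nolimits_{(j)}w_k^2(g_k^2-d)e^{ikt}\Big|\le N_j^{-1/8}s_j^2\qquad\text{for all }j\ge0.\tag{2}$$

*Proof* Call the polynomial $P$. By Bernstein's inequality for derivatives, $\|P\|_\infty^4\lesssim N_j\int|P|^4$. Also $E|P(t)|^4\lesssim(\sum_{(j)}w_k^4)^2\lesssim s_j^8/N_j^2$. So (2) fails at $j$ with probability $O(N_j^{-1/2})$, and we sum over $j$. □

*All computations concerning $Q$ in Sections 3.2 and 3.3 are conditional on $g$, and uniform over the $g$ satisfying (2).* Given $g$, the $Q_j$ are independent stationary Gaussian processes. By (2) and Bernstein's inequality, for $0\le p\le3$,
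$$\operatorname{Var}Q_j^{(p)}(t)=\big(1+O(N_j^{-1/8})\big)\frac d4\sum\nolimits_{(j)}k^{2p}w_k^2\asymp N_j^{2p}s_j^2.\tag{3}$$

Next, $\sum_{(j)}(1-\cos kt)\gtrsim N_j$ for $1/N_j\le|t|\le\pi$. This follows from the bound on the Dirichlet kernel when $N_j|t|$ is large, and from Riemann sums otherwise. With (2) it gives
$$\operatorname{Var}\{Q_j(t)-Q_j(0)\}\gtrsim s_j^2\qquad(1/N_j\le|t|\le\pi).\tag{4}$$

By (T1) of Section 4, for every interval $A$,
$$E\sup_A|Q_j^{(p)}|^2\lesssim N_j^{2p}s_j^2\log(2+N_j|A|).\tag{5}$$
Likewise, unconditionally and for $(j,p)\ne(0,0)$,
$$E\sup_A|U_j^{(p)}|^2\lesssim nN_j^{2p-2}\,4^{-j(2\alpha+1)}\log(2+N_j|A|).\tag{6}$$
In particular, for fixed $R$,
$$\|U'\|_\infty=O_P(\sqrt{n\log n}),\qquad\sup_{|t|\le R/K}|U'|=O_P(\sqrt n),\qquad\sum_j\|U_j''\|_\infty=O_P(K\sqrt{n\log n}).\tag{7}$$

## 3 Proof of the main results

### 3.1 Proof of Theorem 1

Here $H>2$, so (5) gives $\|Q''\|_\infty=O_P(K^{5/2}\sqrt{\log n})=o_P(n)$. By (7), also $\|U''\|_\infty=o_P(n)$. Thus $L''=-nJ(1+o_P(1))$ uniformly on any shrinking neighborhood of $0$.

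Let $\hat t$ maximize $L$. Take the neighborhood to shrink slowly enough that Lemma 2 still applies to it. Taylor's formula and Scheffé's lemma then give
$$\|\mu-N(\hat t,1/(nJ))\|_{TV}=o_P(1),\qquad\hat t=\frac{U'(0)+Q'(0)}{nJ}\,(1+o_P(1)).$$
The first relation implies $\kappa(\hat\theta_n-\theta_0)=\hat t+o_P(n^{-1/2})$, and hence the stated normal approximation.

Since $w_k\to1$ for each $k$, we have $U'(0)/\sqrt n=I\Delta/\kappa+o_P(1)$. By Lindeberg's theorem,
$$K^{-3/2}Q'(0)=\tfrac12K^{-3/2}\sum_k kw_kg_k\eta_k\rightsquigarrow N(0,dm_2/4).$$
The two terms are asymptotically independent, because finitely many frequencies approximate the first and contribute negligibly to the second.

Finally, $K^3/n$ tends to $0$ if $\alpha>1$ and to $\infty$ if $\alpha<1$. If $\alpha=1$, then $K^3=d\tau^2n$ and $m_2=1/3$. The three cases follow. □

### 3.2 Proof of Theorem 2

Here $H=2$ and $K^{5/2}=d\tau^2n$. All bands contribute comparable amounts to the curvature, which is therefore a random walk in the band index. At a maximum this walk must stay essentially positive.

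#### 3.2.1 Rescaling and location

Let $T\asymp\log n$ be the least integer with $N_T\ge\sqrt n\log n$. By (5), $\sum_{j>T}\|Q_j\|_\infty=o_P(1)$. For $|x|\le\pi K$ put
$$X_j(x)=\frac{Q_j(x/K)}{\sqrt K},\qquad\mathcal D(x)=\frac{D(x/K)-D(0)}{\sqrt K},\qquad\mathcal L=\mathcal D+\sum_{j\le T}X_j .$$
Then $|\mathcal D''|\lesssim1$ and $\mathcal D(x)\le-cx^2$. By (3), $\operatorname{Var}X_j^{(p)}(x)\asymp4^{(p-2)j}$ and
$$v_j:=\operatorname{Var}\sum_{i\le j}X_i''(x)\asymp j+1,\qquad v_T\sim\frac d4\log\frac{N_T}K\sim\frac d{40}\log n.\tag{8}$$

By (5), the supremum of $|\sum X_j|$ over a unit interval has bounded second moment. Chebyshev's inequality shows that, with probability at least $1-CR^{-3}$,
$$\mathcal L(x)\le\mathcal L(0)-cx^2/2\qquad\text{for all }|x|\ge R.\tag{9}$$

The process $\mathcal L$ converges in law, locally uniformly, to $G(x)-Jx^2/(2d\tau^2)$. Indeed, the covariances converge by (2), and (5) with $p=1$ gives tightness. Maximizers are unique by (T2). With (9), it follows that the maximizer $\hat x$ of $\mathcal L$ converges in law to the argmax in the theorem.

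#### 3.2.2 The curvature at the maximum

Fix $R\ge1$. Constants may now depend on $R$. For $|x|\le R$ define
$$S(s)=S_x(s)=\frac2{s^2}\{\mathcal L(x)+s\mathcal L'(x)-\mathcal L(x+s)\},\qquad S(0)=-\mathcal L''(x).$$
Let $\mathcal M$ be the event that $S\ge0$ on $[-2R,2R]$. Let $\mathcal R\subset\mathcal M$ be the event that
$$S\ge T^{-11}\text{ on }[-2R,2R]\quad\text{and}\quad|S(s)-S(0)|\le\log^3T\text{ for }|s|\le T^{20}2^{-T}.$$
Write $E_x$ for expectation given $\mathcal L'(x)=0$.

**Lemma 4** *Let $\psi$ be bounded and Lipschitz with $E\psi(\chi_3)=0$. Uniformly in $|x|\le R$,*
$$E_x\big[S(0)1_{\mathcal M\setminus\mathcal R}\big]\to0,\qquad E_x\big[S(0)1_{\mathcal M}\,\psi(S(0)/\sqrt{v_T})\big]\to0.$$

*Proof* By stationarity we may write
$$\sum_{j\le T}X_j(x+s)=\sum_{k\le N_T}c_k(\xi_k\cos\omega_ks+\eta_k\sin\omega_ks),\qquad\omega_k=k/K.$$
The conditioning involves only the $\eta_k$, while the $X_j''(x)$ involve only the $\xi_k$. Using independent Brownian bridges, construct a Brownian motion $B$ with $B(v_j)=-\sum_{i\le j}X_i''(x)$.

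*Step 1: $S$ follows $B$.* Let
$$\Gamma=\max_{j\le T,\ p\le3}\ \sup_y\frac{2^{(2-p)j}|X_j^{(p)}(x+y)|}{1+2^j|y|}.$$
Before conditioning, each supremum is a Gaussian seminorm with bounded second moment, by (5). The conditioning can be realized by subtracting $\mathcal L'(x)$ times a regression function. The seminorms of this function are bounded, by Cauchy–Schwarz and $\operatorname{Var}\mathcal L'(x)\asymp1$.

By Gaussian concentration, outside an event of probability $O(T^{-10})$ we therefore have $\Gamma\le\log T$, and $B$ oscillates by at most $\log T$ on $[0,v_0]$ and on each $[v_{j-1},v_j]$, $j\le T$.

Let $S^{j}$ be the contribution of $X_j$ to $S$. Taylor's formula gives $|S^{j}(s)+X_j''(x)|\le\Gamma2^j|s|$ when $2^j|s|\le1$. Otherwise, bounding each term gives $|S^{j}(s)|\le8\Gamma/(2^j|s|)$.

Let $j(s)$ be the largest $j\le T$ with $2^j|s|\le1$, or $0$ if there is none. Set $\ell=\lfloor T^{1/4}\rfloor$ and $a=C\log T$ with $C$ large. When $\Gamma\le\log T$, summation gives
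$$|S(s)-B(v_{j(s)})|\le a\ \text{ for all }s,\qquad\Big|\sum_{j>2\ell}S^{j}(s)\Big|\le a2^{-\ell}\ \text{ for }|s|\ge2^{-\ell}.\tag{10}$$

*Step 2: separating the coarse scales.* Let
$$\Lambda=\inf_{2^{-\ell}\le|s|\le2R}\Big\{S(s)-\sum_{j>2\ell}S^{j}(s)\Big\}.$$
Adding $zc_k$, with $z>0$, to each $\xi_k$ in band $0$ increases $S(s)$ by $2zs^{-2}\sum_{(0)}c_k^2(1-\cos\omega_ks)$. This is at least $cz$ for $0<|s|\le2R$, by (3) if $|s|\le1$ and by (4) otherwise. Since $\sum_{(0)}c_k^2\asymp1$, the variable $\Lambda$ increases at a rate bounded below along one standard normal coordinate. Hence $|\Lambda|\le T^{-10}$ has probability $O(T^{-10})$.

Let $\Omega$ be the event that $|\Lambda|>T^{-10}$ and that the bounds of Step 1 hold. The variables $S(0)$ and $B(v_T)$ have second moments $O(T)$. By Cauchy–Schwarz, $\Omega^c$ contributes $o(1)$ to all the expectations below.

Define
$$\mathcal M'=\{\Lambda>0,\ B>2a\text{ on }[v_\ell,v_T]\},\qquad\mathcal B=\{B>-3a\text{ on }[0,v_T]\}.$$
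On $\Omega$ and for large $n$, (10) and the oscillation bound imply
$$\mathcal M'\subset\mathcal R\subset\mathcal M\subset\{\Lambda>0\}\cap\mathcal B.$$

On $\Omega\cap\mathcal M\setminus\mathcal M'$, therefore, the path $B+3a$ stays positive and is at most $5a$ at some time after $v_\ell$. Also $0\le S(0)\le B(v_T)+3a$ there. With $\mathsf b$ the Bessel process of (T6),
$$E_x[S(0)1_{\Omega\cap\mathcal M\setminus\mathcal M'}]\le3a\,P^{3a}\Big(\inf_{v\ge v_\ell}\mathsf b_v\le5a\Big)\lesssim a^2/\sqrt\ell\to0.$$
This proves the first claim, and lets us replace $\mathcal M$ by $\mathcal M'$ in the second.

*Step 3: the Bessel limit.* Put $y_j=B(v_j)-2a$. Replacing $S(0)$ by $y_T$ in the second expectation costs at most
$$Ca\,E\big[1_{\mathcal B}\{1+(B(v_T)+3a)/\sqrt{v_T}\}\big]+o(1)\lesssim a^2/\sqrt T+o(1).$$
The increments of $B$ after $v_{2\ell}$ are independent of the pair formed by $\Lambda$ and the earlier path. By (T6),
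$$\big|E_x[1_{\mathcal M'}\,y_T\,\psi(y_T/\sqrt{v_T})]\big|\le E\Big[(y_{2\ell})_+\,\big|E^{y_{2\ell}}\psi(\mathsf b_{v_T-v_{2\ell}}/\sqrt{v_T})\big|\Big].$$
Represent $\mathsf b$ as the norm of a three-dimensional Brownian motion. Since $E\psi(\chi_3)=0$, the inner expectation is $O(|y_{2\ell}|/\sqrt T+\ell/T)$. As $Ey_{2\ell}^2\lesssim\ell$, the right side is $O(\ell/\sqrt T)$, which tends to $0$. □

By (T2), at most one critical point $x\in[-R,R]$ satisfies $\mathcal M$. On the event (9) this point exists and equals $\hat x$. The density of $\mathcal L'(x)$ is bounded, so the Kac–Rice formula (T5) and Lemma 4 have two consequences.

First, (9) holds and $\mathcal R$ holds at $\hat x$ with probability at least $1-CR^{-3}-o(1)$. Second, $\limsup_n|E\psi(-\mathcal L''(\hat x)/\sqrt{v_T})|\le CR^{-3}$. Here $C$ is free of $R$. Letting $R\to\infty$ and using (8), we obtain
$$\rho_n:=-\mathcal L''(\hat x)\big/\sqrt{d\log n/40}\rightsquigarrow\chi_3 .$$

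#### 3.2.3 Conclusion

Let $\hat t=\hat x/K$ and $S=S_{\hat x}$. Work on the event where (9) and $\mathcal R$ hold. By (7), uniformly in $|h|\le2R/K$,
$$L(\hat t+h)-L(\hat t)=-\tfrac12K^{5/2}S(Kh)\,h^2+O_P(\sqrt n|h|)+o_P(1).\tag{11}$$
We distinguish three ranges.

- For $|h|\le T^{20}/N_T\asymp T^{19}/\sqrt n$, we have $S(Kh)=S(0)(1+o_P(1))$. Since $K^{5/2}S(0)\asymp_Pn\sqrt T$, the term $\sqrt n|h|$ is negligible on the scale of the quadratic term.
- For $T^{20}/N_T\le|h|\le2R/K$, the bound $S\ge T^{-11}$ makes (11) at most $-cT^{27}$, with probability tending to one.
- For larger $|h|$, (9) and the first bound of (7) give $L(\hat t+h)-L(\hat t)\le-c\sqrt K$, with probability tending to one.

The last two ranges carry negligible mass. As $R$ is arbitrary, Scheffé's lemma shows that $\mu$ is within $o_P(1)$ in total variation of the normal law with mean $\hat t$ and precision $K^{5/2}S(0)$. The posterior median of $t$ therefore differs from $\hat t$ by $o_P(1)$ standard deviations. Finally, $\kappa^2K^{5/2}S(0)=P_n$. □

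### 3.3 Proof of Theorem 3

Here $1/2<H<2$. Set $\delta=n^{-1/H}=n^{-2/(4\alpha+1)}$. Choose $\gamma$ with $\max\{1/2,\,1/(2\alpha+1)\}<\gamma<1/H$. Choose $j_0$ and $j_1$ with $N_{j_0}\asymp n^\gamma$ and $1<N_{j_1}\delta\le2$. Then $s_{j_1}\asymp1$ and $j_1-j_0\asymp\log n$. Define
$$F=D+\sum_{j\le j_0}(U_j+Q_j),\qquad\tilde L=F+\sum_{j>j_0}Q_j .$$
By (6), $\|L-\tilde L\|_\infty=o_P(1)$, so we may replace $\mu$ by $\tilde\mu\propto e^{\tilde L}$. By (1), (5) and (7),
$$\delta^2\|F''\|_\infty=O_P\Big(n\delta^2+\delta^2K\sqrt{n\log n}+(N_{j_0}\delta)^{2-H}\sqrt{\log n}\Big)=o_P(1).$$

Let $M=\max\tilde L=\tilde L(\hat t)$. In Sections 3.3.1–3.3.3 we condition on $F$ as well as on $g$, and assume $\delta^2\|F''\|_\infty\le1$. This does not change the conditional law of the $Q_j$ with $j>j_0$. Distances are taken modulo $2\pi$, which is harmless because $\hat t\to0$.

#### 3.3.1 Near-maximizers

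For $j>j_0$ let $Q_j^*$ be an independent copy of $Q_j$, and set
$$a_j=\frac{E\max(\tilde L+Q_j^*)-EM}{s_j}\ge0,\qquad V_j=M-\max_{|t-\hat t|\ge1/N_j}\tilde L(t).$$
Thus $a_j$ measures the gain from fresh noise in band $j$, and $V_j$ is the margin by which $\hat t$ beats its competitors at distance $1/N_j$ or more. The bound $a_j\lesssim\sqrt{\log N_j}$ from (5) would lose logarithms in the theorem. We remove them by bounding $V_j$ in terms of $a_j$, and $a_j$ in terms of the margins at coarser scales.

**Lemma 5** *Let $A_j=1+a_j$. For all $j>j_0$ and $v>0$,*
$$P(V_j\le v)\lesssim A_jv/s_j\qquad\text{and}\qquad A_j\lesssim(1+|j-j_1|)^{3/2}.$$

*Proof* The function $\phi(x)=E\max\{\tilde L+(x-1)Q_j\}$ is convex, and $\phi(\sqrt2)-\phi(1)=a_js_j$. Hence, for $0<\varepsilon\le1$,
$$E\max(\tilde L+\varepsilon Q_j^*)-EM=\phi(\sqrt{1+\varepsilon^2})-\phi(1)\le2\varepsilon^2a_js_j.$$
Given $\tilde L$, the mean of $\max(\tilde L+\varepsilon Q_j^*)-M$ is always nonnegative. If $V_j\le\varepsilon s_j$, let $t'$ attain the maximum in the definition of $V_j$. Using only the two points $\hat t$ and $t'$, this mean is at least
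$$\varepsilon E\big[(Q_j^*(t')-Q_j^*(\hat t)-s_j)_+\mid\tilde L\big]\gtrsim\varepsilon s_j,$$
by (4). So $P(V_j\le\varepsilon s_j)\lesssim\varepsilon a_j$. This proves the first bound for $v\le s_j$, and for $v>s_j$ it is trivial.

For $0\le i<j-j_0$, let $R_i$ be the maximum of $|Q_j^*|$ over $|t-\hat t|\le1/N_{j-i}$. Let $R_{j-j_0}=\|Q_j^*\|_\infty$. By stationarity these variables are independent of $\tilde L$. By (5), $ER_i^2\lesssim(1+i)s_j^2$ for $i<j-j_0$, and $ER_{j-j_0}^2\lesssim s_j^2\log N_j$.

Fix an integer $m\ge1$ and let $j>j_0+m$. Splitting the circle into dyadic shells around $\hat t$ gives
$$\max(\tilde L+Q_j^*)-M\le R_m+\sum_{i=m}^{j-j_0-1}(R_{i+1}-V_{j-i})_+ .$$
By independence and the first bound, $E(R_{i+1}-V_{j-i})_+\lesssim A_{j-i}\,ER_{i+1}^2/s_{j-i}$. For the last shell we use $A_{j_0+1}\lesssim\sqrt{\log n}$. We obtain, with $C$ free of $m$,
$$A_j\le C\sqrt m+C\sum_{i=m}^{j-j_0-2}i\,2^{-iH}A_{j-i}+C(\log n)^{3/2}2^{-(j-j_0)H/2}.$$

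Choose $m$ so that $C\sum_{i\ge m}i2^{-iH/2}\le1/2$. Induction on $j$, started from $A_j\lesssim\sqrt{\log n}$ for $j\le j_0+m$, yields
$$A_j\lesssim1+(\log n)^{3/2}2^{-(j-j_0)H/2}.$$
For $j\ge(j_0+j_1)/2$ the right side is bounded. For smaller $j$ we have $|j-j_1|\gtrsim\log n$. The second bound follows. □

#### 3.3.2 The length of credible intervals

We first bound $\mathcal Z=\int e^{\tilde L-M}$ from below. For $k>N_{j_0}$, let $q_k$ be the $k$th term of $Q$ and put $e_k=Eq_k(\hat t)$.

Since $\tilde L-2q_k$ has the law of $\tilde L$, we have $EM\ge EM-2e_k$, so $e_k\ge0$. Evaluating at $\hat t$ the process that defines $\phi(\sqrt2)$ gives $(\sqrt2-1)\sum_{(j)}e_k\le a_js_j$.

Now use the identity $2q_k(t)-q_k(t+h)-q_k(t-h)=2(1-\cos kh)\,q_k(t)$. For $|h|\le\delta$,
$$\begin{aligned}E[M-\tilde L(\hat t+h)]&\le E[2M-\tilde L(\hat t+h)-\tilde L(\hat t-h)]\\&\le1+C\sum_{j>j_0}\min(1,N_j^2\delta^2)\,a_js_j\ \lesssim\ 1 .\end{aligned}$$
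The last step uses Lemma 5, $s_j\asymp2^{-(j-j_1)H}$ and $0<H<2$. By Jensen's inequality on $[\hat t-\delta,\hat t+\delta]$ and Markov's inequality,
$$\delta/\mathcal Z=O_P(1).\tag{12}$$
The density of $\tilde\mu$ is at most $1/\mathcal Z$. This gives the lower bound on the length of $\mathcal I_n$.

For the upper bound, Lemma 5 gives $P(V_{j_1-i}\le2^{iH/2})\lesssim(1+i)^{3/2}2^{-iH/2}$ for $0\le i<j_1-j_0$. Outside an event whose probability tends to $0$ as $i_0\to\infty$, uniformly in $n$, we thus have
$$\int_{|t-\hat t|>2^{i_0}\delta}e^{\tilde L-M}\,dt\lesssim\delta\sum_{i\ge i_0}2^i\exp(-2^{iH/2})+\exp(-n^c).$$
By (12), every fixed posterior quantile of $t$ equals $\hat t+O_P(\delta)$. This proves part 1.

#### 3.3.3 Failure of normality

Let $\nabla$ be the difference operator with step $\delta$, and let $\tilde p$ be the density of $\tilde\mu$. Fix $t$. On band $j_1$ we have $1/2<k\delta\le2$. Hence $\nabla^3Q_{j_1}(t)=\varsigma\nu$, with $\nu$ standard normal and $\varsigma\asymp1$.

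Regression on $\nu$ gives $\tilde L=L^\perp+\nu h$, where $L^\perp$ is independent of $\nu$, $\|h\|_\infty\lesssim1$ and $\nabla^3h(t)=\varsigma$. Setting $\nu$ to $0$ changes $\tilde p(t)$ by a factor between $e^{-C|\nu|}$ and $e^{C|\nu|}$. Given $L^\perp$, the condition $|\nabla^3\tilde L(t)|\le\varepsilon$ confines $\nu$ to an interval of length $2\varepsilon/\varsigma$. Therefore
$$E\big[\tilde p(t)1\{|\nabla^3\tilde L(t)|\le\varepsilon\}\big]\lesssim\varepsilon\,E\tilde p(t).$$
Integrating over $t$ gives
$$E\,\tilde\mu(|\nabla^3\tilde L|\le\varepsilon)\lesssim\varepsilon.\tag{13}$$

On the other hand, consider deterministic densities $p_i\le C_0/\delta$ and normal densities $\varphi_i$ with $\|p_i-\varphi_i\|_1\to0$. By scaling we may take $\delta=1$. The variances of the $\varphi_i$ are bounded below, so their translates by $1,2,3$ are contiguous to them. Hence $\log(p_i/\varphi_i)(t+l)\to0$ in $p_i$-probability for $l=0,1,2,3$. Since $\nabla^3\log\varphi_i=0$, it follows that $\nabla^3\log p_i\to0$ in $p_i$-probability.

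Consequently, for all $C_0$ and $\varepsilon$ there is $\varepsilon'>0$ with the following property. If $\tilde p\le C_0/\delta$ and $\tilde\mu$ is within $\varepsilon'$ of a normal law, then $\tilde\mu(|\nabla^3\tilde L|\le\varepsilon)\ge1/2$. By (13) this has probability $O(\varepsilon)$. Together with (12), this proves part 2.

#### 3.3.4 The location of the posterior

We now condition on $g$ only. Let $\sigma^2=\operatorname{Var}Q(0)\sim dm_0K/4$, $u=\sqrt{(2-H)\log K}$ and $r=\kappa r_n$. These choices give
$$nJr^2\sim\sigma/u,\qquad2\log(Kr)\sim u^2.$$
Since $\delta=o(r)$, it suffices to prove that $\hat t/r\rightsquigarrow N(0,1)$.

Let $X(s)=\sigma^{-1}Q(\lfloor ns\rfloor/(nK))$. By (5), the uniform distance between $X$ and $Q(\cdot/K)/\sigma$ has mean at most
$$C\sum_j\min(1,2^j/n)\,2^{-jH}\sqrt{\log N_j}=o(1/u).$$
Write
$$\frac u\sigma\{\tilde L(rx)-D(0)-U(0)\}=uX(Krx)-\psi_n(x),\qquad|x|\le\pi/r.\tag{14}$$
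By (1), (7) and $nr^2/\log n\to\infty$, the random function $\psi_n$ tends to $x^2/2$, locally uniformly in unconditional probability. Also $\psi_n(x)\ge cx^2$ for all $|x|\ge1$, with probability tending to one.

**Lemma 6** *There are numbers $u_n$, depending on $g$, for which the variables $Z(A)=u\{\max_{x\in A}X(Krx)-u_n\}$ have the following properties.*

*(a) For finitely many disjoint bounded intervals, they converge jointly to independent variables with distribution functions $\exp(-|A|e^{-y})$.*

*(b) For large $n$, all unit intervals $A$ and all $y\ge0$, we have $P(Z(A)>y)\le2e^{-y/2}$.*

*Proof* Let $\ell=\lceil\log n\rceil^6$, and call $[i,i+\ell)$, $i\in\mathbb Z$, a block. Let $\Psi(y)$ be the probability that the maximum of $X$ over a block exceeds $y$. By (5), the median of this maximum is $y_0=O(\sqrt{\log\ell})=o(u)$.

By (T3), the function $h=\Phi^{-1}(1-\Psi)$ is concave with $h'\ge1$. Also $h(y_0)=0$, and $h(y)\le y$ because $X$ has unit variance. For $y\ge u/2$ it follows that
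$$y-y_0\le h(y)\le y,\qquad1\le h'(y)\le y/(y-y_0).$$
Mills' ratio then gives $-(\log\Psi)'(y)=y(1+o(1))$, uniformly in $y\ge u/2$.

Define $u_n$ by $\Psi(u_n)=\ell/(Kr)$. Then $u_n\sim u$ and
$$(Kr/\ell)\,\Psi(u_n+y/u)\to e^{-y}.\tag{15}$$
For large $n$ the left side is at most $e^{-y/2}$ for all $y\ge0$. A union bound over blocks gives (b).

For (a), arrange blocks periodically, separated by gaps of length $\sqrt\ell$. Averaging over the integer translates of this arrangement shows that, for one of them, the first maximizers over the given intervals all avoid the gaps with probability $1-O(\ell^{-1/2})$. By (15), incomplete blocks at the endpoints are negligible.

Since $w_k$ decreases, Abel summation gives $|\sum w_k^2\cos kt|\le1/|\sin(t/2)|$. With (2) and $r\to0$, this bounds the correlations between distinct blocks by $C(\ell^{-1/2}+K^{-1/8})\lesssim(\log n)^{-3}$. Only polynomially many values of $X$ are involved. By (T4), we may treat the blocks as independent at a cost $O((\log n)^{-1/2})$. Now (15) gives (a). □

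Consider the maxima of $u\{X(Krx)-u_n\}-\psi_n(x)$ over $x\le x_0$ and over $x>x_0$. On a compact interval, we bound $x^2/2$ above and below by step functions and apply (a). By (b), the maximum over $|x|>R$ exceeds $-cR^2/2$ with probability at most $C\sum_{i\ge R}e^{-ci^2/4}+o(1)$.

The two maxima therefore converge to independent variables with distribution functions $\exp(-c_\pm e^{-y})$, where
$$c_-=\int_{-\infty}^{x_0}e^{-x^2/2}dx,\qquad c_+=\int_{x_0}^\infty e^{-x^2/2}dx.$$
The first is the larger with probability $c_-/(c_-+c_+)=\Phi(x_0)$. By (14), $P(\hat t/r\le x_0)\to\Phi(x_0)$, which proves part 3. □

## 4 Appendix: tools for Gaussian processes

**(T1) Suprema** [14, Chapters 3 and 11]. Let $X(t)=\sum_{k\le N}c_k(\xi_k\cos kt+\eta_k\sin kt)$ with independent standard normal $\xi_k,\eta_k$. Dudley's bound and Gaussian concentration give $E\sup_A|X|^2\lesssim\log(2+N|A|)\sum c_k^2$ for every interval $A$. A Gaussian seminorm with second moment at most $1$ exceeds $y$ with probability at most $Ce^{-cy^2}$.

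**(T2) Uniqueness** [12, Lemma 2.6]. A continuous Gaussian process on an interval, with arbitrary mean and nondegenerate increments, almost surely attains its supremum at no more than one point.

**(T3) The inequalities of Ehrhard and Borell** ([10]; [14, Chapter 1]). For a centered Gaussian vector with unit variances, $h(y)=\Phi^{-1}(P(\max_iX_i\le y))$ is concave, and $h(y+\varepsilon)\ge h(y)+\varepsilon$ for $\varepsilon>0$.

**(T4) Comparison** [8, Proposition 2.1]. Consider two centered Gaussian vectors in $\mathbb R^p$, $p\ge2$, with unit variances. If their covariances differ entrywise by at most $\varepsilon$, their joint distribution functions differ uniformly by at most $C\sqrt\varepsilon\log p$.

**(T5) The Kac–Rice formula** [1, Theorem 6.4]. Let $\mathcal L$ be a $C^2$ function plus a Gaussian trigonometric polynomial, with $\mathcal L'(x)$ nondegenerate and of density $p_x$. For measurable $\Xi\ge0$,
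$$E\sum_{|x|\le R:\ \mathcal L'(x)=0}\Xi(x,\mathcal L)=\int_{-R}^RE\big[|\mathcal L''(x)|\,\Xi(x,\mathcal L)\mid\mathcal L'(x)=0\big]\,p_x(0)\,dx.$$
The cited statement is for bounded continuous weights. It extends to measurable ones because both sides define finite measures on a finite-dimensional space.

**(T6) The Bessel process** [19, Section VI.3]. Under $P^y$, let $B$ be a real Brownian motion started at $y>0$, and let $\mathsf b$ be the norm of a three-dimensional Brownian motion started at distance $y$ from the origin. For bounded measurable functionals $\Xi$ of the path on $[0,v]$,
$$E^y\big[B(v)\,1\{B>0\text{ on }[0,v]\}\,\Xi(B)\big]=y\,E^y\,\Xi(\mathsf b).$$
Moreover $P^y(\inf\mathsf b\le a)=\min(1,a/y)$. By the Markov property, $P^y(\inf_{v'\ge v}\mathsf b_{v'}\le a)\le aE^y[1/\mathsf b_v]\lesssim a/\sqrt v$.
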